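# Conditional independence in multivariate gamma distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines all the conditional independence relations of a multivariate gamma distribution with Laplace transform $P^{-\lambda}$, where $P$ is an affine polynomial whose $2^n$ coefficients are positive. The shape parameter $\lambda>0$ is arbitrary, and infinite divisibility is not assumed. The maximal interactions of the density are exactly the blocks of a graph computed from $P$. In particular, two coordinates that are independent given some others are already independent given at most one of them. Consequently, such a distribution is Markovian on a triangle-free graph only if it is a forest of bivariate gamma distributions. A stationary Markov field of finite range on $\mathbb Z^d$ with such finite-dimensional distributions consists of independent first-order chains. The proof studies the complex zeros of the density.

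## 1 Introduction

Our purpose is to find all the Markov structures that a multivariate gamma distribution can carry. Bernardoff and Puig [3] simulate the infinitely divisible distributions of this family in dimensions $2,3,4$, and reach higher dimensions through first-order Markov chains. One would next like to have chains of higher order, Markov fields on lattices and graphical models. We show that, for polynomials with positive coefficients, every such model is obtained by gluing smaller distributions at single coordinates.

We use the notation of [2, 3]. Let $[n]=\{1,\dots,n\}$. For $T\subset[n]$, let $\mathbf 1_T$ be its indicator vector, $z^T=\prod_{i\in T}z_i$ and $\partial^T=\prod_{i\in T}\partial_i$. We write $(\lambda)_k=\Gamma(\lambda+k)/\Gamma(\lambda)$ and $(\lambda)_\alpha=\prod_i(\lambda)_{\alpha_i}$ for $\alpha\in\mathbb N^n$. An *affine polynomial* is a polynomial $P(\theta)=\sum_{T\subset[n]}p_T\theta^T$, and we take $p_\varnothing=1$. A random vector $X$ in $[0,\infty)^n$ has the *multivariate gamma distribution* (mgd) $\gamma_{(P,\lambda)}$ if its Laplace transform (Lt) is
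$$\mathbb E\,e^{-(\theta,X)}=P(\theta)^{-\lambda},\qquad \theta\in[0,\infty)^n .$$
These distributions appear in the classification of [1]. The subvector $X_V$ has the distribution $\gamma_{(P_V,\lambda)}$, where $P_V$ is obtained by setting $\theta_i=0$ for $i\notin V$. We call the mgd *regular* if $p_T>0$ for all $T$. An example is the distribution of [8], for which $P=\det(I+D_\theta\Sigma)$ with $\Sigma$ positive definite and $D_\theta=\operatorname{diag}(\theta)$.

For a regular mgd put $\widetilde p_T=-p_{[n]\setminus T}/p_{[n]}$. Let $\widetilde b_T$ be the coefficient of $z^T$ in $-\log(1-\sum_{S\ne\varnothing}\widetilde p_Sz^S)$. Bernardoff [2] proved that the mgd is infinitely divisible exactly when $\widetilde b_T\ge0$ for all $|T|\ge2$. We do not assume this. Define the affine polynomial $F$, which is $1-R$ in [3], by
$$P(\theta)=p_{[n]}\,t_1\cdots t_n\,F(1/t_1,\dots,1/t_n),\qquad t_i=\theta_i-\widetilde p_i .$$
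It has constant term $1$ and no linear term. We recall two results of [3].

**Theorem 1.** *Write $F(z)^{-\lambda}=\sum_\alpha c_\alpha z^\alpha$. A regular mgd has, on $(0,\infty)^n$, the density*
$$\frac{p_{[n]}^{-\lambda}}{\Gamma(\lambda)^n}\prod_{i=1}^n x_i^{\lambda-1}e^{\widetilde p_ix_i}\cdot f(x),\qquad f(x)=\sum_{\alpha\in\mathbb N^n}\frac{c_\alpha}{(\lambda)_\alpha}x^\alpha. \tag{1}$$

**Theorem 2.** *Let $c\in[n]$, $S=p_c^{-1}\partial_cP$ and $P^0=P|_{\theta_c=0}$. The Lt of $X_{[n]\setminus\{c\}}$ given $X_c=x$ is*
$$S^{-\lambda}\exp\{-(P^0/S-1)\,x/p_c\}. \tag{2}$$

Both are checked by taking Laplace transforms, so they hold without infinite divisibility. The function $f$ is entire on $\mathbb C^n$ and nonnegative on $[0,\infty)^n$.

Product forms of the density are classical when $\Sigma^{-1}$ is tridiagonal [4] or supported on a tree [14]. First-order Markovian mgds are described in [5] and simulated in [3]. Our main result, Theorem 11, is a converse for all regular mgds and all graphs. It may be compared with the theorem of Papastathopoulos and Strokorb [13]: for max-stable laws with a positive continuous density, conditional independence implies independence.

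The plan is as follows. Section 2 defines the blocks of $P$ and factors the density over them. Section 3 studies the zeros of $f$. Section 4 deduces that no other factorization exists. Section 5 treats graphical models and their simulation, Gaussian squares, and stationary fields. All proofs are in Appendix A, in the order of the statements.

## 2 The blocks of an affine polynomial

From now on $X\sim\gamma_{(P,\lambda)}$ is regular, unless we say otherwise.

**Definition 3.** An *edge* of $P$ is a set $T$ with $|T|\ge2$ and $\widetilde b_T\ne0$. The set of edges is $\mathcal E$. In the graph $\mathcal G(P)$ on $[n]$, two points are adjacent if some edge contains both. A *block* of $P$ is a maximal set of points inducing a connected subgraph of $\mathcal G(P)$ without cut vertex.

Two blocks share at most one point, and each edge lies in exactly one block. The blocks do not depend on $\lambda$.

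For $m\in\mathbb N^{\mathcal E}$ put $\alpha(m)=\sum_Tm_T\mathbf 1_T$. Consider the graph with $m_T$ nodes labelled $T$ for each $T\in\mathcal E$, two nodes being adjacent when their labels intersect. Let $\chi_m$ be its chromatic polynomial, and put
$$W(m)=\frac{(-1)^{|m|}\chi_m(-\lambda)}{(\lambda)_{\alpha(m)}},\qquad \Phi(\mathbf y)=\sum_{m\in\mathbb N^{\mathcal E}}W(m)\frac{\mathbf y^m}{m!},\qquad \mathbf y=(y_T)_{T\in\mathcal E}. \tag{3}$$
For $\mathcal E'\subset\mathcal E$, let $\Phi_{\mathcal E'}$ be obtained by setting $y_T=0$ for $T\notin\mathcal E'$. For $V\subset[n]$, let $f_V$ be obtained from $f$ by setting $x_i=0$ for $i\notin V$.

**Proposition 4.**

(i) *The function $\Phi$ is entire, and $f(x)=\Phi(\mathbf y)$ for $y_T=\widetilde b_Tx^T$.*

(ii) *The series $\log f$ has no linear term. For $|T|\ge2$, its coefficient of $x^T$ is $\lambda^{1-|T|}\widetilde b_T$.*

(iii) *If the unions of two families $\mathcal E_1,\mathcal E_2$ of edges share at most one point, then $\Phi_{\mathcal E_1\cup\mathcal E_2}=\Phi_{\mathcal E_1}\Phi_{\mathcal E_2}$. Consequently*
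$$f=\prod_{B\text{ block}}f_B. \tag{4}$$

The corresponding operation on distributions is the following.

**Proposition 5.** *Let $V_1\cap V_2=\{c\}$. Let $\gamma_{(P_1,\lambda)}$ and $\gamma_{(P_2,\lambda)}$ be regular mgds indexed by $V_1$ and $V_2$, with the same coefficient $p_c$. Glue them so that they are conditionally independent given the coordinate $c$. The result is the mgd with shape $\lambda$ and polynomial*
$$P_1S_2+P_2S_1-(1+p_c\theta_c)S_1S_2,\qquad S_j=p_c^{-1}\partial_cP_j. \tag{5}$$

**Remark 6.** We must show that the factors in (4) cannot be split further. The first Taylor coefficient that could detect a dependence may vanish, even in the infinitely divisible case. Take the edges $\{a,1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{1,2,3,4\}$, $\{3,4,b\}$. The coefficient of $x_ax_b(x_1x_2x_3x_4)^2$ in $\log f$ is then a multiple of
$$\widetilde b_{1234}-\tfrac{\lambda}{\lambda+1}\,\widetilde b_{13}\widetilde b_{24}.$$
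For this reason we work with the zeros of $f$.

## 3 Zeros of the density

We degenerate $f$ to the faces of a polyhedral cone, in the spirit of the Newton polytope criteria for irreducibility of polynomials [6]. On the rays of the cone we meet the hypergeometric functions
$$\phi_{q,i}(y)=\sum_{k\ge0}\Big(\frac{\lambda}{\lambda+k}\Big)^i\frac{y^k}{k!\,(\lambda)_k^{q-1}},\qquad \phi_q=\phi_{q,0},\qquad q\ge2,\quad 0\le i<q.$$
For $\beta\in[\lambda,\infty)^{q-1}$ we also put
$$E_\beta(y)=\sum_{k\ge0}\frac{y^k}{k!\prod_j\Gamma(\beta_j+k)},\qquad d(\beta)=\sum_j(\beta_j-\lambda).$$
Let $\mathcal L$ be the class of functions $Ce^{av}\prod_j(1+v/r_j)$ with $C>0$, $a\ge0$, $r_j>0$ and $\sum 1/r_j<\infty$. Let $M_\lambda$ be the operator $\sum a_kv^k\mapsto\sum a_kv^k/(\lambda)_k$.

**Lemma 7.**

(i) *If $h\in\mathcal L$, then $M_\lambda h\in\mathcal L$ and its zeros are simple. In particular $\phi_q$ has infinitely many zeros, all negative and simple.*

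(ii) *A nontrivial linear combination of $\phi_{q,1},\dots,\phi_{q,q-1}$ vanishes at only finitely many zeros of $\phi_q$.*

(iii) *For fixed $j$, $y^j\phi_q^{(j)}(y)/\phi_q(y)\sim y^{j/q}$ as $y\to+\infty$.*

(iv) *There is an arithmetic progression of numbers $\varrho\to\infty$ such that, on the circles $|y|=\varrho^q$, we have $\phi_q\ne0$ and*
$$E_\beta/\phi_q=O(\varrho^{-d(\beta)})\ \text{ for each fixed }\beta,\qquad |E_\beta/\phi_q|\le C\varrho^{\,C-d(\beta)}\ \text{ for all }\beta,$$
*with $C$ independent of $\beta$.*

We call the circles in (iv) *good circles*.

Let $\mathcal C$ be the convex cone generated by the vectors $\mathbf 1_T$, $T\in\mathcal E$. For $w\in\mathbb Z^n$ write $w(T)=\sum_{i\in T}w_i$. An edge $T$ is *extreme* if $\mathbf 1_T$ spans an extreme ray of $\mathcal C$. Equivalently, some $w$ has $w(T)=0$ and $w(S)>0$ for all other edges $S$.

Let $T$ be extreme, let $\eta$ be a zero of $\phi_{|T|}$, and fix $i\in T$. On $(\mathbb C^*)^n$ use the coordinates $y_T=\widetilde b_Tx^T$ and $(x_j)_{j\ne i}$. For each edge $S\ne T$, impose $|y_S/y_T|<\varepsilon$ if $i\in S$, and $|y_S|<\varepsilon$ otherwise. These conditions involve only $(x_j)_{j\ne i}$. They define a nonempty connected open set, since they are linear in the $\log|x_j|$.

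We have $\Phi_{\{T\}}=\phi_{|T|}(y_T)$. So for small $\varepsilon$, above each point of this open set, $f$ has exactly one zero with $y_T$ near $\eta$, and it is simple. These zeros form a connected complex manifold, the *sheet* $(T,\eta)$. On it $\partial_jf\ne0$ for every $j\in T$, because $x_j\partial_jf$ is close to $\eta\phi_{|T|}'(\eta)$.

**Definition 8.** Let $f=gh$ with $g,h$ entire. On each sheet, one of $g,h$ vanishes identically and the other has no zero. Let $N_T$ be the set of $\eta$ such that $g$ vanishes on the sheet $(T,\eta)$. The extreme edge $T$ is *heavy* for $g$ if $N_T$ is infinite.

**Proposition 9.** *Assume that $[n]$ is a block. Let $T\ne U$ be extreme edges satisfying one of the following conditions.*

(a) *$T\cap U\ne\varnothing$, and $\mathbf 1_T,\mathbf 1_U$ generate a face of $\mathcal C$.*

(b) *Some edge $S$ is a disjoint union $S'\cup S''$ with $T\subset S'$, $U\subset S''$ and $\mathbf 1_{S'},\mathbf 1_{S''}\in\mathcal C$, and every edge properly contained in $S$ lies in $S'$ or in $S''$.*

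*Then $T$ is heavy if and only if $U$ is heavy.*

**Theorem 10.** *Assume that $[n]$ is a block, $n\ge2$, and $f=gh$ with $g,h$ entire. If one extreme edge is heavy for $g$, then all are.*

## 4 Conditional independence

We can now state the main theorem. The derivatives of $\log f$ are regarded as meromorphic functions on $\mathbb C^n$.

**Theorem 11.** *Let $\gamma_{(P,\lambda)}$ be a regular mgd, and let $S\subset[n]$ with $|S|\ge2$. Then $\partial^S\log f\equiv0$ if and only if $S$ is contained in no block of $P$.*

Thus, when $[n]$ is a block and $n\geq 2$, the density is not a product of functions each of which omits a variable.

**Theorem 12.** *Let $X$ have a regular mgd, and let $A,B,C\subset[n]$ be disjoint, with $A,B$ nonempty. Then $X_A$ and $X_B$ are independent given $X_C$ if and only if no block of $P_{A\cup B\cup C}$ meets both $A$ and $B$.*

Write $\rho_{ij}=1-p_{ij}/(p_ip_j)$ for the correlation coefficients.

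**Corollary 13.** *Let $X$ have a regular mgd, and let $a\ne b$ lie outside $C$. Then $X_a$ and $X_b$ are independent given $X_C$ if and only if $C$ is a disjoint union $C_a\cup C_0\cup C_b$, with $|C_0|\le1$, such that $(X_a,X_{C_a})$ and $(X_b,X_{C_b})$ are independent given $X_{C_0}$. In that case $\rho_{ab}=0$, or $\rho_{ab}=\rho_{ac}\rho_{cb}$ for some $c\in C$.*

**Remark 14.** Regularity cannot be dropped. Let $\xi_1,\dots,\xi_4$ be independent standard Gaussian variables, and let
$$X=\big(\xi_1^2,\ \xi_2^2,\ (\xi_1+\xi_2)^2,\ (\xi_1+2\xi_2+\xi_3)^2,\ (2\xi_1+\xi_2+\xi_4)^2\big).$$
This is an mgd with $\lambda=1/2$ and $p_{123}=0$. The first three coordinates determine $\pm(\xi_1,\xi_2)$, so $X_4$ and $X_5$ are independent given them. But $\rho_{45}=4/9$, whereas $\rho_{4c}\rho_{c5}$ equals $1/9$, $1/9$, $9/16$ for $c=1,2,3$.

## 5 Applications of the main results

### 5.1 Markovian distributions on a graph

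A random vector is *Markovian* for a graph $G$ on $[n]$ if $X_A$ and $X_B$ are independent given $X_C$ whenever $C$ separates $A$ from $B$ in $G$; see [9].

**Corollary 15.** *A regular mgd is Markovian for $G$ if and only if every block of $P$ is a complete subgraph of $G$. If this holds and $G$ has no triangle, the mgd is obtained by gluing bivariate gamma distributions along a forest contained in $G$, and it is infinitely divisible.*

Every regular Markovian mgd can therefore be simulated by conditioning on one coordinate at a time.

**Algorithm 16.** Simulation of a regular mgd from its blocks.

1. In each connected component of $\mathcal G(P)$, choose a point $i$ and independently simulate $X_i$, a gamma variable with scale $p_i$ and shape $\lambda$.
2. Choose an unfinished block $B$ that contains a simulated coordinate $c$. Simulate $X_{B\setminus\{c\}}$ given $X_c$, according to (2) for $P_B$.
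3. Repeat step 2 until all blocks are finished.

For $B=\{c,j\}$, step 2 draws a Poisson variable $V$ with mean $\rho_{cj}X_c/(p_c(1-\rho_{cj}))$, and then a gamma variable with scale $p_j(1-\rho_{cj})$ and shape $\lambda+V$. For infinitely divisible blocks of size $3$ or $4$, step 2 is the problem treated in [3].

### 5.2 The determinantal case

**Corollary 17.** *Let $\Sigma$ be a real symmetric or complex Hermitian positive definite matrix, and let $P=\det(I+D_\theta\Sigma)$. Let $G$ be the graph in which $i\ne j$ are adjacent when $(\Sigma^{-1})_{ij}\ne0$. The blocks of $P$ are those of $G$. Hence, for every $\lambda$ such that $\gamma_{(P,\lambda)}$ exists, it is Markovian for $G$ if and only if all the blocks of $G$ are complete.*

This covers squares of centered Gaussian vectors ($\lambda=1/2$) and squared moduli of circular complex Gaussian vectors ($\lambda=1$). It also covers the occupation fields of loop soups of any intensity on finite weighted graphs with killing [10].

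### 5.3 Stationary chains and fields

A field $(X_i)_{i\in\mathbb Z^d}$ is *Markov of range $r$* if the conditional distribution of each $X_i$, given all the other variables, depends only on those with $|j-i|\le r$. For $d=1$ this includes the Markov chains of order $r$ considered here.

**Theorem 18.** *Let $(X_i)_{i\in\mathbb Z^d}$ be a stationary Markov field of finite range whose finite-dimensional distributions are regular mgds. Then one of the following holds.*

(i) *The $X_i$ are independent.*

(ii) *There is $e\in\mathbb Z^d\setminus\{0\}$ such that the sequences $(X_{i+ke})_{k\in\mathbb Z}$, one for each coset of $\mathbb Ze$, are independent copies of a stationary first-order Markov chain whose consecutive pairs have a bivariate gamma distribution.*

## Appendix A. Proofs

**Proof of Proposition 4.** By the definition of $F$,
$$1-\sum_{S\neq\varnothing}\widetilde p_Sz^S=\prod_i(1-\widetilde p_iz_i)\cdot F\Big(\frac{z_1}{1-\widetilde p_1z_1},\dots,\frac{z_n}{1-\widetilde p_nz_n}\Big).$$
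Modulo the squares $z_i^2$, this gives $F\equiv\exp(-\sum_{T\in\mathcal E}\widetilde b_Tz^T)$. Since $f(x)\equiv F(x/\lambda)^{-\lambda}$ modulo squares, (ii) follows.

As $F$ is affine, we also get
$$F=\sum_{\mathcal T}\prod_{T\in\mathcal T}(-u_T),\qquad u_T=\widetilde b_Tz^T,$$
where $\mathcal T$ runs over the families of pairwise disjoint edges. This is an independence polynomial, as in [15]. Treat the $u_T$ as independent variables. For a positive integer $Q$, expanding the product of $Q$ factors gives
$$F^Q=\sum_m(-1)^{|m|}\chi_m(Q)\,u^m/m!.$$
The coefficients are polynomials in $Q$, so we may put $Q=-\lambda$. The resulting series converges near $0$, and $(\lambda)_{\alpha(m)}$ grows faster than exponentially in $|m|$. This proves (i).

For (iii), let $m=m_1+m_2$ with $m_j$ supported on $\mathcal E_j$. Let $k_j$ be the number of nodes of $m_j$ containing the common point, with $k_j=0$ if there is none. Those $k_1+k_2$ nodes form a clique, and there is no other adjacency between the two parts. By symmetry of the colours,
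$$\frac{\chi_m(Q)}{[Q]_{k_1+k_2}}=\frac{\chi_{m_1}(Q)}{[Q]_{k_1}}\,\frac{\chi_{m_2}(Q)}{[Q]_{k_2}},\qquad [Q]_k=Q(Q-1)\cdots(Q-k+1).$$
Hence $W(m)=W(m_1)W(m_2)$. Removing end blocks one at a time gives (4). ∎

**Proof of Proposition 5.** Multiply the two conditional Lts (2) by $e^{-\theta_cx}$ and integrate against the distribution of $X_c$. The result is the power $-\lambda$ of $S_1S_2(p_c\theta_c+P_1^0/S_1+P_2^0/S_2-1)$. This is (5), because $P_j=P_j^0+p_c\theta_cS_j$. ∎

**Proof of Lemma 7.** (i) The inclusion $M_\mu\mathcal L\subset\mathcal L$ for $\mu>0$ is Laguerre's theorem on multiplier sequences [11, Chapter VIII]. Put $h_\mu=M_\mu h$, so that $\mu h_\mu=\mu h_{\mu+1}+vh_{\mu+1}'$. Between its poles on the negative axis, $\mu/v+h'_{\mu+1}/h_{\mu+1}$ has a strictly negative derivative. A multiple zero of $h_\mu$ is therefore a multiple zero of $h_{\mu+1}$, and so a zero of every $h_{\mu+j}$. This is impossible, since $h_{\mu+j}\to h(0)>0$. Finally $\phi_q=M_\lambda^{q-1}\exp$ is transcendental of order less than $1$, so it has infinitely many zeros.

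(ii) and (iii). Write $y=\varrho^qe^{\mathrm i\omega}$; by conjugation we may take $0\le\omega\le\pi$. Put $u=\varrho e^{\mathrm i\omega/q}$, $u_*=\varrho e^{\mathrm i(\omega-2\pi)/q}$ and $\nu=(q-1)(\frac12-\lambda)$. For fixed $\beta$, the classical expansion [12, §16.11] gives, uniformly in $\omega$,
$$E_\beta(y)=c_q\big(u^{\nu-d(\beta)}e^{qu}+u_*^{\nu-d(\beta)}e^{qu_*}\big)+O\big(\varrho^{\nu-d(\beta)-1}e^{q\varrho\cos(\omega/q)}\big), \tag{6}$$
with $c_q>0$.

Now $\phi_{q,i}=\lambda^i\Gamma(\lambda)^{q-1}E_\beta$, where $i$ entries of $\beta$ equal $\lambda+1$ and the others equal $\lambda$. With $\Omega=q\varrho\sin(\pi/q)+\pi\nu/q$, we obtain
$$\phi_{q,i}(-\varrho^q)=C\lambda^i\varrho^{\nu-i}e^{q\varrho\cos(\pi/q)}\big[\cos(\Omega-\pi i/q)+o(1)\big].$$
At the zeros of $\phi_q$ we have $\cos\Omega\to0$, so the bracket has modulus tending to $\sin(\pi i/q)$. This is positive for $0<i<q$. The $\phi_{q,i}$ thus have distinct orders of magnitude at these zeros, which proves (ii). Assertion (iii) follows from (6) and $\phi_q^{(j)}=\Gamma(\lambda)^{q-1}E_{(\lambda+j,\dots,\lambda+j)}$.

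(iv) Take the large $\varrho$ with $\Omega\in\pi\mathbb Z$. For $d(\beta)=0$, the ratio of the second main term of (6) to the first is
$$\exp\big\{-2\pi\mathrm i\nu/q-2\mathrm iq\varrho\sin(\pi/q)\,e^{-\mathrm i(\pi-\omega)/q}\big\}.$$
If its modulus exceeds $1/2$, then $\pi-\omega=O(1/\varrho)$ and its argument is $O(1/\varrho)$ modulo $2\pi$. Hence $|\phi_q|\ge c\varrho^\nu e^{q\varrho\cos(\omega/q)}$ on these circles, and (6) gives the first estimate.

For the second estimate, Hankel's formula gives
$$E_\beta(y)=(2\pi\mathrm i)^{1-q}\int\exp\Big(\sum_{j<q}t_j+\frac{y}{t_1\cdots t_{q-1}}\Big)\prod_{j<q}t_j^{-\beta_j}\,dt_j .$$
Each contour consists of the circle $|t_j|=\varrho$ and the two sides of $(-\infty,-\varrho]$.

If $q$ numbers of modulus $1$ have product $e^{\mathrm i\omega}$, the real part of their sum is at most $q\cos(\omega/q)$. Indeed, the sum is $(K\mathbf 1,\mathbf 1)$ for a unitary weighted cyclic shift $K$, whose eigenvalues are the $q$-th roots of $e^{\mathrm i\omega}$.

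Write $|t_j|=\varrho s_j$ with $s_j\geq1$. Projecting the $t_j$ radially onto the circle changes $y/\prod t_j$ by at most $\varrho\sum(1-1/s_j)$. The real part of the exponent is therefore at most
$$q\varrho\cos(\omega/q)-\varrho\sum_j(s_j-2+1/s_j).$$
Since $|t_j^{-\beta_j}|\le\varrho^{-\beta_j}$, we get $|E_\beta|\le C\varrho^{\,q-1-\sum\beta_j}e^{q\varrho\cos(\omega/q)}$ with $C$ independent of $\beta$. ∎

**Proof of Proposition 9.** Put $q=|T|$, $q'=|U|$, $\phi=\phi_q$ and $\psi=\phi_{q'}$. By symmetry, it suffices to show that $T$ is heavy if $U$ is. We proceed in six steps.

**First step: a weight.** In case (a), the face contains no nonzero indicator vector other than $\mathbf 1_T,\mathbf 1_U$. We choose $w\in\mathbb Z^n$ vanishing on $T,U$ and positive on all other edges.

In case (b), choose $w',w''$ vanishing on $T,U$ respectively and positive on all other edges. Let $w=w'$ on $S'$ and $w=w''$ on $S''$. Outside $S$, take $w$ so large that every edge not contained in $S$ has weight greater than $w(S)$. Since $\mathbf 1_{S'},\mathbf 1_{S''}\in\mathcal C$, we have $w(S)\ge0$, with equality exactly when $S=T\cup U$. All edges other than $T,U,S$ have positive weight.

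**Second step: reduction to three variables.** Use one coordinate in the symmetric difference of $T$ and $U$, and one coordinate in the edge that does not contain it. Setting the other coordinates equal to $1$, we can solve $y_T=y$, $y_U=v$ by Laurent monomials in $y,v$. In each resulting edge variable, the exponents of $y$ and $v$ are at least $-1$.

Now multiply each $x_i$ by $(\varepsilon yv)^{w_i}$. This defines a map $x(y,v,\varepsilon)$ from $(\mathbb C^*)^3$ to $(\mathbb C^*)^n$. It keeps $y_T=y$ and $y_U=v$. The variable of every other edge $R$ becomes a nonzero constant times $\varepsilon^{w(R)}$ times a monomial in $y,v$ with nonnegative exponents. Thus
$$H(y,v,\varepsilon)=f(x(y,v,\varepsilon))$$
extends to an entire function on $\mathbb C^3$, with $H(0)=1$.

Every irreducible component of $\{H=0\}$ meets $(\mathbb C^*)^3$ in a dense irreducible subset. Give it the multiplicity with which $g\circ x$ vanishes there. The second Cousin problem is solvable on $\mathbb C^3$ [7], so $H=GG^*$ with $G,G^*$ entire and $G$ having this divisor. Write $H_0,G_0,G_0^*$ for the restrictions to $\varepsilon=0$.

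If $\phi(\eta)=0$, then $\{H=0\}$ is smooth near $(\eta,0,0)$, and its nearby points in $(\mathbb C^*)^3$ are mapped into the sheet $(T,\eta)$. The same holds for $U$. Therefore
$$N_T=\{\eta:G_0(\eta,0)=0\},\qquad N_U=\{\zeta:G_0(0,\zeta)=0\}. \tag{7}$$

**Third step: the case $r=|T\cap U|\ge2$.** All nodes are adjacent, so (3) gives
$$H_0(y,v)=\sum_{k,l}\frac{y^kv^l}{k!\,l!\,(\lambda)_k^{q-r}(\lambda)_l^{q'-r}(\lambda)_{k+l}^{r-1}}=\Gamma(\lambda)^{q-1}\sum_l\frac{v^l\,E_{\beta(l)}(y)}{l!\,(\lambda)_l^{q'-r}},$$
where $d(\beta(l))=(r-1)l\ge l$. By Lemma 7(iv) and dominated convergence, $H_0(y,v)/\phi(y)\to1$ uniformly for $y$ on the good circle $|y|=\varrho^q$ and $|v|\le\varrho^{1/2}$. In particular $G_0$ has no zero there when $\varrho$ is large.

Suppose $|N_T|=N<\infty$. By the argument principle, $G_0(\cdot,v)$ has exactly $N$ zeros in $|y|<\varrho^q$ whenever $|v|\le\varrho^{1/2}$ and $\varrho$ is large. So it has exactly $N$ zeros in the plane for every $v$. Their product $a(v)$ is entire, and $a(0)\ne0$. It has polynomial growth, because the numbers $\varrho$ form an arithmetic progression. Thus $a$ is a nonzero polynomial. By (7) it vanishes on $N_U$, so $N_U$ is finite.

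**Fourth step: case (b) with $S=T\cup U$.** Put $s=\widetilde b_S/(\widetilde b_T\widetilde b_U)\ne0$. The independence polynomial of the three edges is $(1-u_T)(1-u_U)-su_Tu_U$. Expanding its power $-\lambda$ in $s$, we find
$$H_0(y,v)=\sum_l\frac{v^l}{l!\,(\lambda)_l^{q'-1}}\sum_{j=0}^l\binom lj\frac{s^jy^j\phi^{(j)}(y)}{(\lambda)_j}. \tag{8}$$
Since $\phi\in\mathcal L$, we have $\phi^{(j)}/\phi\le(\phi'/\phi)^j$ on $(0,\infty)$. Lemma 7(iii) then gives
$$H_0(y,vy^{-1/q})/\phi(y)\longrightarrow\phi_{q'+1}(sv)\qquad(y\to+\infty), \tag{9}$$
locally uniformly in $v$.

We check that $s>0$. For an extreme edge $R$ and $t>0$, the number $\phi_{|R|}(\widetilde b_Rt)$ is a limit of values of $f$ on the positive orthant, so it is nonnegative. As $\phi_{|R|}$ changes sign on the negative axis, $\widetilde b_R>0$. Hence $H_0\ge0$ on $(0,\infty)^2$, and (9) forces $s>0$.

For $y\ge0$, formula (8) reads
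$$H_0(y,\cdot)=M_\lambda^{q'-1}\big[e^v\,M_\lambda[\phi(y+syv)]\big].$$
By Lemma 7(i), its zeros are negative and simple. Denote them by $0>v_1(y)>v_2(y)>\cdots$; each is continuous in $y$. By (9) and Hurwitz's theorem, $v_j(y)\to0$ as $y\to+\infty$, for each $j$.

If $N_U\ne\varnothing$, then $G_0(0,v_j(0))=0$ for some $j$. The zeros being simple, $G_0(y,v_j(y))=0$ for all $y\ge0$. Consequently
$$\sigma(y):=\sum_{v:\,G_0(y,v)=0}\frac1v\longrightarrow-\infty\qquad(y\to+\infty). \tag{10}$$

Define $\sigma$ for complex $y\notin N_T$ by the same sum, counting multiplicities. No function $H_0(y,\cdot)$ vanishes identically, by the terms $l=0,1$ of (8). Also $\log|H_0(y,v)|\le C(1+|v|^{1/2})$, locally uniformly in $y$. By Jensen's formula, the tails of the sum are locally uniformly small. So $\sigma$ is holomorphic outside $N_T$.

On the good circles, the two estimates of Lemma 7(iv) give $|y^j\phi^{(j)}/\phi|\le(C\varrho^{3/2})^j$ for all $j$. Hence, by (8),
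$$|H_0(y,v)/H_0(y,0)|\le\psi(C'\varrho^{3/2}|v|)\le\exp\big(C''|\varrho^{3/2}v|^{1/2}\big).$$
Jensen's formula bounds the sum of the reciprocal moduli of all zeros of $H_0(y,\cdot)$ by $O(\varrho^{3/2})$. Thus $\sigma(y)=o(|y|)$ on the good circles. If $N_T$ were finite, the Laurent series of $\sigma$ at infinity would contain no positive power, contrary to (10). So $T$ is heavy.

**Fifth step: the remaining cases.** We now have either $T\cap U=\{c\}$, or case (b) with $S\ne T\cup U$. In both cases $H_0=\phi(y)\psi(v)$.

For a nonzero multi-index $m$ on $\mathcal E\setminus\{T,U\}$, let $\kappa_m(y,v)$ be the coefficient of $\mathbf y^m$ in $\log\big(\Phi/(\phi(y)\psi(v))\big)$. The *weight* of $m$ is $\sum_Rm_Rw(R)$. We say that $m$ *splits* if $\operatorname{supp}m\cup\{T,U\}$ can be divided into two families, containing $T$ and $U$ respectively, whose unions share at most one point. By Proposition 4(iii), $\kappa_m$ is then a function of $y$ plus a function of $v$.

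*Claim.* For a suitable choice of $w$ in the first step, there is a multi-index $m^*$ such that every other multi-index of the same weight splits, and
$$\kappa_{m^*}=\sum_{i<q}\sum_{j<q'}\pi_{ij}\,\frac{\phi_{q,i}(y)\,\phi_{q',j}(v)}{\phi(y)\,\psi(v)},\qquad \pi_{ij}\ne0\text{ for some }i,j\ge1. \tag{11}$$

Assume the claim, and let $K(y,v)$ be the coefficient in $\log(H/H_0)$ of $\varepsilon$ raised to the weight of $m^*$. Let $\zeta\in N_U$, and let $\eta\notin N_T$ be a zero of $\phi$. The zero set of $G_0$ is a union of lines parallel to the axes. By (7), near $(\eta,\zeta)$ we have $G_0=(v-\zeta)\cdot\text{unit}$ and $G_0^*=(y-\eta)\cdot\text{unit}$. Since
$$\log(H/H_0)=\log(G/G_0)+\log(G^*/G_0^*),$$
$K$ is locally the sum of a function with poles only on $v=\zeta$ and a function with poles only on $y=\eta$. Its integral $\oint\!\oint K\,dy\,dv$ over a small torus around $(\eta,\zeta)$ is therefore zero.

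On the other hand, $K$ is a finite sum of functions $\kappa_m$ multiplied by nonzero monomials in $y,v$. Those for which $m$ splits contribute nothing to the integral. Taking the residue of (11), we obtain
$$\sum_{i,j\ge1}\pi_{ij}\,\phi_{q,i}(\eta)\,\phi_{q',j}(\zeta)=0. \tag{12}$$
If $N_U$ is infinite, Lemma 7(ii) provides $\zeta\in N_U$ with $\sum_{j\ge1}\pi_{ij}\phi_{q',j}(\zeta)\ne0$ for some $i\ge1$. By Lemma 7(ii) again, (12) then holds for only finitely many $\eta$. So $T$ is heavy.

**Sixth step: proof of the claim.** Let $k,l$ denote the multiplicities of $T,U$, and put
$$\tau=\frac\lambda{\lambda+k},\qquad\tau'=\frac\lambda{\lambda+l}.$$
For a function $a(k,l)$ write
$$\langle a\rangle=\frac1{\phi(y)\psi(v)}\sum_{k,l}a(k,l)\,\frac{y^k}{k!\,(\lambda)_k^{q-1}}\,\frac{v^l}{l!\,(\lambda)_l^{q'-1}}.$$
Then (11) reads $\kappa_{m^*}=\langle\sum\pi_{ij}\tau^i\tau'^j\rangle$.

In case (b), let $m^*$ consist of one copy of $S$. Any other multi-index of the same weight uses only edges properly contained in $S$, so it splits. The node $S$ is adjacent to all copies of $T$ and $U$, so the chromatic polynomial is $Q[Q-1]_k[Q-1]_l$. This gives $\kappa_{m^*}=\lambda^{1-|S|}\langle\tau^{q-1}\tau'^{q'-1}\rangle$, as required.

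Now let $T\cap U=\{c\}$. The admissible weights are the integer points of an open cone in $\{w(T)=w(U)=0\}$. We can thus choose $w$ *generic*: two sets of edges have equal total weight only if their sums of indicator vectors agree modulo the span of $\mathbf 1_T,\mathbf 1_U$.

A *chain* is a sequence of edges $S_0=T,S_1,\dots,S_L,S_{L+1}=U$ in which consecutive edges share a point other than $c$. Chains exist, because $c$ is not a cut vertex, and $L\ge1$. If $m$ does not split, then $\operatorname{supp}m\cup\{T,U\}$ contains a chain. In a chain of least total weight, nonconsecutive edges meet at most in $c$.

*The lightest chain is unique.* For a lightest chain, $\alpha=\sum_{i=1}^L\mathbf 1_{S_i}$ restricts to a nonzero indicator vector on $T\setminus\{c\}$ and on $U\setminus\{c\}$. Two nonzero indicator vectors cannot differ by a nonzero constant. By genericity, all lightest chains therefore have the same $\alpha$.

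The points $p\ne c$ with $\alpha_p=2$ are those of the sets $(S_i\cap S_{i+1})\setminus\{c\}$, $1\le i<L$. For such a point, $w(S_1)+\dots+w(S_i)$ is the least weight of a sequence of edges leading from $T$ to an edge containing $p$, with consecutive edges meeting outside $c$. So these partial sums are determined by $\alpha$, and hence so are $L$ and each $w(S_i)$. Finally, $S_i$ meets $T\setminus\{c\}$ exactly when $i=1$, and meets $U\setminus\{c\}$ exactly when $i=L$. Genericity therefore determines $S_i$.

Let $m^*$ consist of one copy of each of $S_1,\dots,S_L$. Every other multi-index of the same weight splits. It remains to compute $\kappa_{m^*}$.

*Notation.* Put $r_i=|S_i\cap S_{i+1}|$, and $e_i=(\lambda/(\lambda+1))^{r_i-1}$ for $1\le i<L$. Put $d_i=\lambda^{1-|S_i|}$, with an extra factor $\tau^{r_0-1}$ when $i=1$ and an extra factor $\tau'^{\,r_L-1}$ when $i=L$.

A *run* $J$ is a maximal interval of indices $i\in[L]$ with $c\notin S_i$. Let $\bar J$ be $J$ together with its neighbours in $[L]$, and put
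$$\delta_J=\frac{uu'}{(\lambda+u)(\lambda+u')(\lambda+1)^{|J|-1}}.$$
Here $u=k$ if $1\in J$ and $u=1$ otherwise; likewise $u'=l$ if $L\in J$ and $u'=1$ otherwise.

*The coefficients of $\Phi$.* For $I\subset[L]$, let $\mu(I)$ be the factor by which $W$ is multiplied when one copy of each $S_i$, $i\in I$, is added to $k$ copies of $T$ and $l$ copies of $U$. Then
$$\mu(I)=\prod_{i\in I}d_i\prod_{\{i,i+1\}\subset I}e_i\prod_{\bar J\subset I}(1-\delta_J). \tag{13}$$

To see this, colour first the nodes containing $c$. They form a clique, whose contribution cancels $(\lambda)_{\alpha_c}$ in (3). The other nodes form disjoint paths. Consider a path of $p$ nodes whose two ends must avoid disjoint sets of $u$ and $u'$ colours, where $u$ or $u'$ is $0$ if that end has no coloured neighbour. Diagonalizing the $Q\times Q$ matrix with zero diagonal and unit off-diagonal entries shows that the path has
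$$Q^{-1}\big[(Q-u)(Q-u')(Q-1)^{p-1}+(-1)^puu'\big]$$
colourings. Its contribution to the numerator of $W$ is thus $\lambda^{-1}[(\lambda+u)(\lambda+u')(\lambda+1)^{p-1}-uu']$. Dividing by the factors $(\lambda)_{\alpha_i}$, $i\ne c$, gives (13).

*The logarithm.* We have
$$\kappa_{m^*}=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}\langle\mu(I)\rangle,$$
the sum being over the partitions of $[L]$. Only the part containing $1$ depends on $k$, and only the part containing $L$ depends on $l$. So the brackets can be moved outside the sum.

Expand the factors $e_i=1+(e_i-1)$ and $1-\delta_J$ in (13). As in the Mayer expansion [15], the sum over partitions retains exactly the terms in which the chosen sets $\{i,i+1\}$ and $\bar J$ connect $[L]$. Each pair $\{i,i+1\}$ lies in at most one $\bar J$. Hence
$$\kappa_{m^*}=\Big\langle\prod_{i=1}^Ld_i\prod_{\substack{1\le i<L\\ c\in S_i\cap S_{i+1}}}(e_i-1)\prod_J\Big[\prod_{\{i,i+1\}\subset\bar J}(e_i-1)-\delta_J\prod_{\{i,i+1\}\subset\bar J}e_i\Big]\Big\rangle. \tag{14}$$

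We examine the factors.

- If $c\in S_i\cap S_{i+1}$, then $r_i\ge2$, so $e_i\ne1$.
- If a run $J$ contains neither $1$ nor $L$, then $\delta_J=(\lambda+1)^{-|J|-1}$ and $\bar J$ contains $|J|+1$ pairs. If one of their $e_i$ equals $1$, the square bracket is $-\delta_J\prod e_i\ne0$. Otherwise each $1-e_i\ge1/(\lambda+1)$, so the first product has modulus at least $\delta_J>\delta_J\prod e_i$. The square bracket is again a nonzero constant.
- If $J$ contains $1$, or $L$, or both, then $\delta_J$ is a positive constant times $1-\tau$, or $1-\tau'$, or $(1-\tau)(1-\tau')$, respectively.

So the expression inside the brackets $\langle\ \rangle$ of (14) is a polynomial in $\tau,\tau'$ of degrees
$$i_0=|(S_1\cap T)\setminus\{c\}|\in[1,q-1],\qquad j_0=|(S_L\cap U)\setminus\{c\}|\in[1,q'-1],$$
and its coefficient of $\tau^{i_0}\tau'^{j_0}$ is nonzero. This proves the claim and the proposition. ∎

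**Proof of Theorem 10.** Slice $\mathcal C$ by the hyperplane $\sum\alpha_i=1$. The vertices of the resulting polytope correspond to the extreme edges, and adjacent vertices generate two-dimensional faces of $\mathcal C$.

Fix $c\in[n]$. Some extreme edge contains $c$. The vertices with $\alpha_c>0$ induce a connected subgraph of the graph of the polytope. Indeed, each is joined, by a path along which $\alpha_c$ increases, to the face where $\alpha_c$ is largest, and the graph of that face is connected. By Proposition 9(a), either all or none of the extreme edges containing $c$ are heavy. Call the point $c$ heavy or light accordingly.

Suppose both kinds of points occur. Since $\mathcal G(P)$ is connected, some edge contains both kinds. Let $S$ be such an edge, minimal for inclusion, and let $S',S''$ be its sets of heavy and light points. Every edge properly contained in $S$ lies in $S'$ or in $S''$.

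Write $\mathbf 1_S$ as a positive combination of indicator vectors of extreme edges. Each of these edges lies in $S'$ or in $S''$. Hence $\mathbf 1_{S'},\mathbf 1_{S''}\in\mathcal C$, and there are extreme edges $T\subset S'$ and $U\subset S''$. Then $T$ is heavy and $U$ is not, contrary to Proposition 9(b). ∎

**Proof of Theorem 11.** If $S$ lies in no block, (4) gives $\partial^S\log f\equiv0$.

Suppose that $S$ lies in a block $B$ and that $\partial^S\log f\equiv0$. No other block contains $S$, so $\partial^S\log f_B\equiv0$, and hence $\partial^B\log f_B\equiv0$. The function $f_B$ is given by (3) for the edges contained in $B$, and it is nonnegative on the orthant. These are the only properties of $f$ used in Section 3. So we may assume $B=[n]$.

Near the origin, $\sum_{V\subset[n]}(-1)^{n-|V|}\log f_V=0$. Exponentiating, we see that $f$ divides a product of entire functions $f_V$ with $V\ne[n]$. Each irreducible component of $\{f=0\}$ is therefore invariant under translation in some coordinate direction.

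For $i\in[n]$, let $g_i$ be an entire factor of $f$ whose zeros are the components invariant in direction $i$; it exists by the second Cousin theorem. Each sheet lies in the zero set of some $g_i$. Fix an extreme edge. It has infinitely many sheets, so it is heavy for some $g_i$. By Theorem 10, an extreme edge $U$ containing $i$ is also heavy for $g_i$. Then $\partial_if=0$ on a sheet $(U,\zeta)$. We saw in Section 3 that $\partial_if\ne0$ on such a sheet, a contradiction. ∎

**Proof of Theorem 12.** Margins of a regular mgd are regular, so we may assume $A\cup B\cup C=[n]$. If no block meets both $A$ and $B$, then (1) and (4) write the density as a nonnegative function of $(x_A,x_C)$ times a nonnegative function of $(x_B,x_C)$.

Conversely, conditional independence gives
$$f(x_A,x_B,x_C)\,f(x'_A,x'_B,x_C)=f(x_A,x'_B,x_C)\,f(x'_A,x_B,x_C)$$
almost everywhere on the orthant, and so everywhere by analyticity. Hence $\partial_a\partial_b\log f\equiv0$ for all $a\in A$ and $b\in B$. Apply Theorem 11. ∎

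**Proof of Corollary 13.** Sufficiency is a general property of conditional independence [9].

For necessity, Theorem 12 shows that $a$ and $b$ lie in no common block of $P_{C\cup\{a,b\}}$. So they are separated in its graph by a set $C_0$ of at most one point. Let $\{a\}\cup C_a$ be the component of $a$ after $C_0$ is removed, and let $\{b\}\cup C_b$ be the rest. No block meets both sets, so Theorem 12 applies.

If $C_0$ is empty, then $\rho_{ab}=0$. If $C_0=\{c\}$, the regressions of $X_a$ and $X_b$ on $X_c$ are affine by (2), and so $\rho_{ab}=\rho_{ac}\rho_{cb}$. ∎

**Proof of Corollary 15.** If the blocks are complete in $G$, the density factors over complete subgraphs, and this implies the Markov property [9]. Conversely, two points that are not adjacent in $G$ index coordinates that are independent given the rest. By Theorem 12 they lie in no common block.

If $G$ has no triangle, the blocks have at most two points, so $\mathcal G(P)$ is a forest contained in $G$. By Theorem 12, the distribution is obtained from its bivariate margins along this forest, by gluing and by independent products. Bivariate gamma distributions exist for all shapes once they exist for one [2], and (5) does not involve $\lambda$. So the distribution is infinitely divisible. ∎

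**Proof of Corollary 17.** Let $A$ have zero diagonal and $A_{ij}=-(\Sigma^{-1})_{ij}$ for $i\ne j$. Then $F=\det(I-D_zA)$, and $-\log F=\sum_k\operatorname{tr}(D_zA)^k/k$. So $\widetilde b_T$ is the sum of the weights of the directed cycles with vertex set $T$. In particular $\widetilde b_{ij}=|A_{ij}|^2$. Thus $\mathcal G(P)$ contains $G$, and every edge of $P$ lies in a block of $G$. The two graphs have the same blocks, and Corollary 15 concludes. ∎

**Proof of Theorem 18.** Let $V\subset\mathbb Z^d$ be finite. Call $i$ *interior* if $V$ contains the ball of radius $r$ around $i$. For such $i$, the conditional density of $X_i$ given $X_{V\setminus\{i\}}$ does not depend on $V$ and involves only the variables of this ball. By (1), the same holds for the meromorphic function $\widetilde p_i+\partial_i\log f$ computed from $P_V$.

By Proposition 4(ii), $\widetilde p_i$ and the numbers $\widetilde b_T$ with $T\ni i$ are then independent of $V$. By stationarity they are invariant under translation. They define a translation-invariant graph on $\mathbb Z^d$.

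Suppose that $0$ is adjacent to $e$ and to $e'\ne\pm e$. For $0\le k\le K$, the points
$$ke,\quad(k+1)e,\quad(k+1)e+e',\quad ke+e'$$
form a cycle, and consecutive cycles share two points. So $0$ and $Ke$ lie in one block of $P_V$ when $V$ is large. For $|Ke|>r$, this contradicts Theorem 12 and the Markov property.

Thus either there are no edges, or the edges are the pairs $\{i,i+e\}$, all with the same coefficient $b\ne0$. In the first case each $X_i$ is independent of the other variables, which is (i).

In the second case, let $\Lambda$ be finite. By Proposition 4(iii), the conditional density of $X_\Lambda$ given the other variables is proportional to
$$\prod_{i\in\Lambda}x_i^{\lambda-1}e^{\widetilde p_ix_i}\prod_{\{i,i+e\}\cap\Lambda\ne\varnothing}\phi_2(bx_ix_{i+e}). \tag{15}$$
Put $Y_k=X_{ke}$. By (15), for $K\ge3$, the only pairs in $(Y_0,\dots,Y_K)$ that can be dependent given the rest of this vector are the consecutive pairs and $\{0,K\}$. The consecutive pairs are dependent. By Theorem 12 the blocks have at most two points, so they contain no cycle, and $\{0,K\}$ is not one of them. Hence $Y$ is a first-order Markov chain.

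The correlation of $(Y_0,Y_K)$ is $\rho^K$, where $0\le\rho<1$ by regularity. By (1) and Scheffé's lemma, the distribution of this pair tends in total variation to the product of its margins. By the Markov property, for any bounded function $h$ of finitely many coordinates of $Y$,
$$\mathbb E[h\mid Y_{-K},Y_K]\longrightarrow\mathbb Eh\quad\text{in }L^1 .$$

Take such functions $h_1,\dots,h_p$ on distinct cosets of $\mathbb Ze$, and let $\Lambda$ be a union of long segments of these cosets. By (15), the segments are conditionally independent given the other variables, and each depends only on its two neighbours. Letting their length tend to infinity gives $\mathbb E\prod_jh_j=\prod_j\mathbb Eh_j$. This proves (ii). ∎
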